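# Treatment Effects Estimation by an Imperfect Uniform Transformer

Claude

*Autonomous unpublished manuscript*

## Abstract

Under low smoothness, weighting estimators of treatment effects rely on a working density for the covariates of the control group. Yu and Wang (2020) showed that an $L^2$ error $\Delta$ in this density adds at most a multiple of $\Delta^2$ to the mean squared error, provided that the true density is smooth after their uniform transformation. We determine the minimax cost of this error, and we require no smoothness of the control density. The cost is polynomially smaller than $\Delta^2$ and has three regimes. A weighting estimator that does not know $\Delta$ attains the optimal exponent in each of them. When the response and weight functions have different smoothness, we obtain a necessary and sufficient condition on $\Delta$ for the known-density rate.

## 1 Introduction

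The average treatment effect on the treated can be estimated by reweighting the outcomes of control units. Yu and Wang (2020) build such weights after mapping the covariates to the unit cube by the Rosenblatt (1952) transformation of a working density $\tilde f_C$, which stands in for the control density $f_C$. Their Theorem 1 bounds the mean squared error by a multiple of

$$
n^{-1}+n^{-\frac{4(\alpha+\beta)}{d+2(\alpha+\beta)}}+\Delta^2,\qquad \Delta=\|\tilde f_C-f_C\|_2. \tag{1}
$$

Here $d$ is the dimension, and $\alpha$ and $\beta$ are the Hölder exponents of the transformed response function and treated density. The transformed control density must be smoother than both. The first two terms of (1) form the minimax rate for known $f_C$ (Robins et al., 2009). The last term comes with no lower bound.

The strongest earlier results on an estimated density use higher-order influence functions. Robins et al. (2008, 2017) attain the known-density rate for $\alpha+\beta<d/2$ when the density has Hölder exponent $\gamma$ with

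$$
\frac{\gamma}{2\gamma+d}>\frac{\alpha\vee\beta}{d}\cdot\frac{d-2(\alpha+\beta)}{d+2(\alpha+\beta)}. \tag{2}
$$

Their analysis controls the density error in norms stronger than $L^2$. For $\alpha+\beta>d/2$, Liu et al. (2017) avoid density estimation altogether. Sufficient conditions on the accuracy of a density estimate also appear for conditional effects (Kennedy et al., 2024; Liu and Neykov, 2026).

Other work treats a density that is merely bounded, for variance estimation (Aronow and Lopatto, 2026; Dobriban et al., 2026), pointwise conditional effects (Hou and Li, 2026) and the expected conditional covariance (Park, 2026). That setting corresponds to $\Delta$ of constant order. Structure-agnostic theory measures difficulty by the errors of black-box estimates, but it places those errors on the regression and the propensity score (Balakrishnan et al., 2023; Bonvini et al., 2024; Jin and Syrgkanis, 2025). To our knowledge, the minimax risk as a function of the error in the working density has not been determined.

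This paper shows that the correct replacement for (1) is

$$
n^{-1}+n^{-\frac{4(\alpha+\beta)}{d+2(\alpha+\beta)}}
+\left(\frac{\Delta^{d/(\alpha\vee\beta)}}{n^{3}}\right)^{\frac{\alpha+\beta}{d+\alpha+\beta}}
+\Delta^4\,n^{-\frac{2(\alpha+\beta)}{d}}. \tag{3}
$$

Our upper and lower bounds agree up to constants, with two qualifications. The last term is sharp up to a factor $\exp\{O(\sqrt{\log n})\}$, and when $\alpha=\beta$ the third is sharp up to a power of $\log n$. The estimator is linear in the outcomes and adapts to $\Delta$.

One consequence is that the right side of (2) is the critical exponent for the accuracy of the working density. At any faster polynomial accuracy, an $L^2$ bound alone yields the known-density rate. At any slower one, no estimator attains that rate uniformly.

Section 2 describes the model, and Section 3 constructs the estimator. Section 4 states the results, and Section 5 lists what remains open. The proofs are in the Supplement Material that follows.

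## 2 Problem Setting and Weighting Methods

### 2.1 Problem Setting and Notations

We observe $n$ independent copies of $(X,Z,Y)$, with covariates $X\in\mathbb R^d$, treatment $Z\in\{0,1\}$ and outcome $Y=ZY^1+(1-Z)Y^0$. Treatment is strongly ignorable given $X$. Let $f_C$ and $f_T$ be the covariate densities of the two groups, and let $\mu_C(X)=\mathbb E(Y^0\mid X)$. The effect on the treated is $\mathbb E(Y\mid Z=1)-\mu_{CT}$, and our target is

$$\mu_{CT}=\int\mu_C f_T\,dx .$$

A fixed working density $\tilde f_C$ is given. We cover two choices of coordinates $U\in[0,1]^d$ and reference law $\nu$.

- **Transformed coordinates.** $U=\Phi(X)$, where $\Phi$ is the Rosenblatt transformation of $\tilde f_C$, and $\nu$ is uniform. This is the setting of Yu and Wang.
- **Original coordinates.** $U=X$, and $\nu$ has density $\tilde f_C$. This is the usual setting for higher-order influence functions.

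We assume that the Lebesgue density of $\nu$ lies in $[1/\kappa,\kappa]$, which is automatic in the first case. From now on, integrals, inner products and $L^2$ norms refer to $\nu$.

Write $p$ and $pw$ for the $\nu$-densities of $U$ in the control and treated groups, and put $\mu(U)=\mu_C(X)$. The weight function $w$ is proportional to the propensity odds. With $e=p-1$,

$$\mu_{CT}=\int p\mu w,\qquad \|e\|_2^2=\int\frac{(f_C-\tilde f_C)^2}{\tilde f_C}\,dx .$$

Thus $\|e\|_2$ is equivalent to the distance in (1) when $\tilde f_C$ is bounded away from zero and infinity.

Fix $\alpha,\beta,\sigma>0$, $M>1$, $0<\epsilon\le1/2$ and $0<\underline p<1<\bar p$. Let $\mathcal F(\Delta)$ consist of the distributions satisfying

$$
\begin{gathered}
\epsilon\le \mathbb P(Z=1)\le1-\epsilon,\qquad \operatorname{Var}(Y\mid U,Z=0)\le\sigma^2,\\
\|\mu\|_{\alpha,\mathcal H}\le M,\qquad \|w\|_{\beta,\mathcal H}\le M,\qquad \underline p\le p\le\bar p,\qquad \|e\|_2\le\Delta ,
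\end{gathered}
$$

where $\|\cdot\|_{\tau,\mathcal H}$ is the Hölder norm of order $\tau$. No smoothness of $p$ is assumed. Denote the minimax mean squared error for $\mu_{CT}$ over $\mathcal F(\Delta)$ by $\mathcal R_n(\Delta)$.

Put $s=(\alpha+\beta)/d$, $b=(\alpha\vee\beta)/d$ and $a=s-b$. The last three terms of (3) are

$$
r_0=n^{-\frac{4s}{1+2s}},\qquad r_1(\Delta)=\big(\Delta^{1/b}n^{-3}\big)^{\frac{s}{1+s}},\qquad r_2(\Delta)=\Delta^4n^{-2s}.
$$

For $s<1/2$, define

$$
\eta_1=\frac{b(1-2s)}{1+2s},\qquad \Delta_*=n^{-\eta_1},\qquad \rho=\frac{s}{2b(1+s)}<1,
$$

so that $r_1(\Delta)=r_0(\Delta/\Delta_*)^{2\rho}$. Let $\lambda_n=\log^2n$ if $\alpha=\beta<d/4$, and $\lambda_n=1$ otherwise. Constants $c,C$ depend only on the fixed parameters, and $n$ is always sufficiently large.

### 2.2 A Functional Estimation Perspective

After a doubly robust first step, what remains of $\mu_{CT}$ is an integral $\int pfg$, where $f$ and $g$ are the errors in $\mu$ and $w$. The data give unbiased estimates of linear functionals of $pf$, $pg$ and $e$. For an orthogonal projection $\Pi$ in $L^2(\nu)$, expanding $p=1+e$ gives

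$$
\langle pf,\Pi(pg)\rangle-\int pfg=-\int p\,(f-\Pi f)(g-\Pi g)+\int e\,(\Pi f)(\Pi g)+\langle ef,\Pi(eg)\rangle. \tag{4}
$$

The three terms on the right correspond to $r_0$, $r_1$ and $r_2$. The first is the usual truncation bias. The second is linear in $e$, and a third-order statistic can remove part of it. The third is at most $\Delta^2\|f\|_\infty\|g\|_\infty$. To make it small we use pilot estimators whose *means* are accurate at the scale of the spacing between observations, although their variances at a point do not vanish.

## 3 Weighting by an Imperfect Transformer

### 3.1 Pilot Estimators

Let $m=\lfloor\epsilon n/2\rfloor$. Pair the first $m$ controls $(U_i^C,Y_i)$ with the first $m$ treated covariates $U_i^T$. Form seven disjoint folds $I_1,\dots,I_7$ of $\lfloor m/7\rfloor$ pairs each. For a set $I$ of pairs, define the linear functionals

$$
\hat p_I(\phi)=\frac1{|I|}\sum_{i\in I}\phi(U_i^C),\quad
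\hat y_I(\phi)=\frac1{|I|}\sum_{i\in I}Y_i\phi(U_i^C),\quad
\hat q_I(\phi)=\frac1{|I|}\sum_{i\in I}\phi(U_i^T).
$$

We identify a function $F$ with the functional $\langle F,\cdot\rangle$, so these have means $p$, $p\mu$ and $pw$. For a functional $R$, we write $hR$ for $\phi\mapsto R(h\phi)$. If $\Pi$ projects onto the span of orthonormal functions $\phi_l$, we put $\Pi R=\sum_lR(\phi_l)\phi_l$.

Let $\ell=\lceil\alpha\vee\beta\rceil$. Let $V_j$ be the space of functions that are polynomials of degree at most $\ell$ on each dyadic cube of side $2^{-j}$, and let $\Pi_j$ be the projection onto $V_j$. Starting from zero, perform $T$ updates at each level $j=0,1,\dots,j_n$, each with a fresh batch $I$ of $m_02^{jd}$ pairs:

$$
\hat\mu\leftarrow\hat\mu+\bar p^{-1}\Pi_j(\hat y_I-\hat\mu\hat p_I),\qquad
\hat w\leftarrow\hat w+\bar p^{-1}\Pi_j(\hat q_I-\hat w\hat p_I). \tag{5}
$$

The batches come from $I_1$ for $\hat\mu$ and from $I_2$ for $\hat w$. The integer constants $T$ and $m_0$ are fixed in Lemma 1. The level $j_n$ is the largest one for which at most half of a fold is used, so $2^{j_nd}\asymp n$.

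We allow $L$ further levels, $0\le L\le\sqrt{\log n}$, each with $T$ updates on fresh batches of size $\lfloor m/(15TL)\rfloor$. The last level is $j_0=j_n+L$. The main estimator takes $L=0$.

The recursion (5) is a stochastic approximation (Robbins and Monro, 1951), run from coarse to fine as in multigrid methods. Training two undersmoothed pilots on separate folds is the double cross-fitting of Newey and Robins (2018); see also McClean et al. (2024).

### 3.2 Corrections for the Transformer Error

Define the residual functionals

$$
R_1=\hat y_{I_3}-\hat\mu\hat p_{I_3},\qquad R_2=\hat q_{I_4}-\hat w\hat p_{I_4},\qquad R_3=\hat p_{I_5}-1,
$$

and the first-order estimator $\hat\theta^{(1)}=\hat q_{I_4}(\hat\mu)+R_1(\hat w)$.

Suppose $s<1/2$. For a tuning parameter $\delta\in[\Delta_*,\lambda_n\sqrt{\bar p}]$, put

$$
K=(n^3\delta^{-1/b})^{\frac1{2+2s}},\quad k=\frac{K\delta^{1/b}}{\sqrt{\lambda_n}},\quad J=\Big\lfloor\frac{\log_2K}{d}\Big\rfloor,\quad J_1=\frac{\log_2k}{d}.
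$$

Then $K^{-2s}=r_1(\delta)$ and $n\le K\le K_0:=n^{2/(1+2s)}$. Also $J>j_0$, because $3/(2+2s)>1$.

Let $D_{j_0}=\Pi_{j_0}$ and $D_j=\Pi_j-\Pi_{j-1}$ for $j>j_0$. If $\alpha\le\beta$, set

$$
\Gamma=\big\{(i,j)\in\{j_0,\dots,J\}^2:\ j\le J_1+\vartheta(J-i)\big\},\qquad \vartheta=\tfrac12(1+a/b).
$$

If $\alpha>\beta$, exchange $i$ and $j$ in this inequality. With $B(F,G)=\sum_{(i,j)\in\Gamma}(D_iF)(D_jG)$, define

$$
\hat\theta_{\delta,L}=\hat\theta^{(1)}+\langle\Pi_JR_1,\Pi_JR_2\rangle-R_3\big(B(R_1,R_2)\big). \tag{6}
$$

The second-order term, and the idea of truncating a third-order term along a hyperbola, are due to Robins et al. (2008, 2017). Here the resolution depends on $\delta$, and the slope $\vartheta$ removes logarithmic losses when $\alpha\ne\beta$.

To choose $\delta$, let $\tilde\Pi$ project onto the piecewise polynomials of degree at most $2\ell$ at level $\lfloor d^{-1}\log_2K_0\rfloor$. Put

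$$
\hat S=\big\langle\tilde\Pi(\hat p_{I_6}-1),\tilde\Pi(\hat p_{I_7}-1)\big\rangle,\qquad
\hat\delta=\max\Big\{\Delta_*,\ \lambda_n\sqrt{\min(\hat S_+,\bar p)}\Big\}. \tag{7}
$$

**Algorithm 1.**

1. If either group has fewer than $m$ units, return $\hat\mu_{CT}=0$.
2. Compute the pilots (5) with $L=0$.
3. If $s\ge1/2$, return $\hat\mu_{CT}=\hat\theta^{(1)}$.
4. Otherwise compute (7) and return $\hat\mu_{CT}=\hat\theta_{\hat\delta,0}$.

Outcomes enter only through $\hat\mu$ and $R_1$, and they enter linearly. Hence $\hat\mu_{CT}=\sum_iW_i(1-Z_i)Y_i$, with signed weights that depend only on covariates and treatments.

## 4 Theoretical Properties

We begin with the upper bound.

**Theorem 1.** *The estimator of Algorithm 1 satisfies, simultaneously for all $\Delta\ge0$,*

$$
\sup_{\mathcal F(\Delta)}\mathbb E(\hat\mu_{CT}-\mu_{CT})^2\le C\big\{n^{-1}+r_0+r_1(\lambda_n\Delta)+r_2(\Delta)\big\}.
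$$

Theorem 1 covers every case in which (1) is informative. Under the assumptions of Yu and Wang, $p$ is Hölder with an exponent above $\beta$. If $\|e\|_2$ is below a small constant, then $1/2\le p\le3/2$, and $w$ inherits the smoothness of the treated density. Otherwise (1) is of constant order.

The gain over (1) is polynomial. For $s<1/2$ we have $r_0/\Delta_*^2\le n^{-2s}$, so the bound of Theorem 1 is at most $C(r_0+\lambda_n^2\Delta^2n^{-2s})$. For $s\ge1/2$ it is $C/n$ for every $\Delta\le 1$.

The theorem also applies when the working density is learned from separate data.

**Corollary 1.** *Work in the original coordinates with $s<1/2$. Suppose that $f_C$ and an independent density estimate $\tilde f_C$ take values in $[1/\kappa,\kappa]$, and that $\mathbb E\|\tilde f_C-f_C\|_2^4\le Cn^{-4\eta}$. If $\eta>\eta_1$, then $\mathbb E(\hat\mu_{CT}-\mu_{CT})^2=O(r_0)$.*

The corresponding requirement in Corollary 2 of Yu and Wang is $\eta>2s/(1+2s)$.

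The next result shows that each term of Theorem 1 is needed, for every reference law $\nu$, and even if $\Delta$ is known.

**Theorem 2.** *For all $0\le\Delta\le1$,*

$$
\mathcal R_n(\Delta)\ge c\Big\{n^{-1}+r_0+r_1(\Delta)+r_2(\Delta)\exp\big(-C\sqrt{\log n}\big)\Big\}.
$$

Put $\eta_2=s(1-2s)/(4+4s-s/b)$. For $s<1/2$ we have $\eta_2\le\eta_1$, with equality exactly when $\alpha=\beta$.

**Corollary 2.** *Let $s<1/2$.*

*(i) If $\alpha\ne\beta$, then $\mathcal R_n(\Delta_n)=O(r_0)$ if and only if $\Delta_n=O(n^{-\eta_1})$. If $\alpha=\beta$, this condition is necessary, and $\Delta_n=O(n^{-\eta_1}/\log^2n)$ is sufficient.*

*(ii) For $\Delta=n^{-\eta}$ with fixed $\eta\ge0$,*

$$
\mathcal R_n(\Delta)\asymp
\begin{cases}
r_0, & \eta>\eta_1,\\
r_1(\Delta), & \eta_2\le\eta\le\eta_1\ \text{ and }\ \alpha\ne\beta,\\
r_2(\Delta)\exp\{-\Theta(\sqrt{\log n})\}, & \eta<\eta_2 .
\end{cases}
$$

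In particular, the subpolynomial factor in Theorem 2 cannot be removed. As an example, take $d=12$, $\alpha=1$ and $\beta=2$.

| Error of the working density | Minimax risk | Bound (1) |
|---|---|---|
| $\Delta\le n^{-1/18}$ | $n^{-2/3}$ | $n^{-2/3}+\Delta^2$ |
| $n^{-1/18}\le\Delta\le n^{-1/28}$ | $\Delta^{6/5}n^{-3/5}$ | $\Delta^2$ |
| $n^{-1/28}\le\Delta\le1$ | $\Delta^4n^{-1/2+o(1)}$ | $\Delta^2$ |

Here (1) needs $\Delta\lesssim n^{-1/3}$ to give the rate $n^{-2/3}$, while the true requirement is $\Delta\lesssim n^{-1/18}$.

All these results hold for the effect on the treated when $\mathbb E(Y^2\mid Z=1)$ is bounded. The treated mean costs $O(1/n)$ to estimate, and our lower bounds use $Y^1=0$.

## 5 Concluding Remarks

Two different errors in the transformer are least favorable. In the middle regime, a small error is spread over the whole cube and couples $\mu$ and $w$ at two different scales. In the last regime, an error of constant size occupies a set of volume about $\Delta^2$. The second possibility explains why corrections of still higher order cannot improve the exponent under an $L^2$ guarantee.

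We have not closed the logarithmic gap at $\alpha=\beta$, or identified the constant in $\exp\{-\Theta(\sqrt{\log n})\}$. Algorithm 1 itself is not shown to gain this factor, and it needs the smoothness levels and the constants of the model. We claim no novelty at the endpoints: $\Delta=0$ is classical, and $\Delta\asymp1$ belongs to the rough-design literature cited in Section 1. Finally, Theorem 2 concerns the accuracy of the working density. It does not say that (2) is necessary when $f_C$ is known to be smooth.

## Supplement Material

### S1 Preliminaries

By Hoeffding's inequality, step 1 of Algorithm 1 returns zero with probability at most $2\exp(-\epsilon^2n/2)$. Since $|\mu_{CT}|\le M$, this event is negligible. In the upper bounds we condition on treatment indicators outside it, so the selected controls and treated units are independent i.i.d. samples.

If $H$ is a polynomial of degree at most $3\ell$ on a dyadic cube $Q$ of side $2^{-j}$, scaling and equivalence of norms give

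$$
\sup_QH^2\le C2^{jd}\int_QH^2,\qquad \sup_Q|\nabla H|\le C2^j\sup_Q|H|. \tag{S1}
$$

With Taylor's theorem, this implies

$$
\|\Pi_jF\|_\infty\le C\|F\|_\infty,\qquad \sup_u\sum_l\phi_l(u)^2\le C2^{jd},\qquad \|h-\Pi_jh\|_\infty\le C2^{-j\tau}, \tag{S2}
$$

for any orthonormal family $\phi_l$ in $V_j$ and for $(h,\tau)=(\mu,\alpha)$ or $(w,\beta)$.

Let $N,N'$ be independent centered functionals whose second moments at $\phi$ are at most $v\|\phi\|_2^2$. For orthonormal $\phi_l$, conditioning on $N'$ and using this bound twice gives

$$
\mathbb E\Big(\sum_{l,l'}c_{ll'}N(\phi_l)N'(\phi_{l'})\Big)^2\le v^2\sum_{l,l'}c_{ll'}^2. \tag{S3}
$$

**Lemma 1.** *There are constants $T,m_0$ such that, for $(h,\tau)=(\mu,\alpha)$ or $(w,\beta)$, the pilot $\hat h\in V_{j_0}$ satisfies*

$$
\|\mathbb E\hat h-h\|_\infty\le C2^{-j_0\tau},\quad
\operatorname{Var}\langle\hat h,\phi\rangle\le\frac{C\exp(CL^2)}{n}\|\phi\|_2^2,\quad
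\sup_u\mathbb E\hat h(u)^2\le C\exp(CL^2).
$$

*Proof.* Define $A_jF=F-\bar p^{-1}\Pi_j(pF)$ on $V_j$. This operator is self-adjoint, with spectrum in $[0,\varrho]$ for $\varrho=1-\underline p/\bar p<1$. It acts on each cube separately, so (S1) gives $\|A_j^tF\|_\infty\le C\varrho^t\|F\|_\infty$.

Update number $t$, made at level $j$ with batch size $m_t$, can be written as

$$
\hat h_t=\hat h_{t-1}+\bar p^{-1}\Pi_j\{p(h-\hat h_{t-1})+N_t\}.
$$

Given the past, $N_t$ is centered and $N_t(\phi)$ has variance at most $Cm_t^{-1}\int(1+\hat h_{t-1}^2)\phi^2$.

*The mean.* With $\bar h_t=\mathbb E\hat h_t$,

$$
\bar h_t-\Pi_jh=A_j(\bar h_{t-1}-\Pi_jh)+\bar p^{-1}\Pi_j\{p(h-\Pi_jh)\}.
$$

Let $\mathcal E_j$ be the value of $\|\bar h_t-h\|_\infty$ at the end of level $j$, with $\mathcal E_{-1}\le M$. After $i$ updates at level $j$, the error is at most $C\varrho^i\mathcal E_{j-1}+C2^{-j\tau}$, where $C$ does not depend on $T$. Put $\varrho_1=(1+\varrho^2)/2$, and choose $T$ so that $C\varrho^T\le2^{-\ell-1}$ and $\varrho_1^T\le2^{-d-1}$. Induction gives $\mathcal E_j\le C2^{-j\tau}$. In particular, all $\bar h_t$ are bounded by a constant that does not depend on $m_0$.

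*The variance.* Put $v_t=\sup_{\|\phi\|_2\le1}\operatorname{Var}\langle\hat h_t,\phi\rangle$. By (S2), $\operatorname{Var}\hat h_t(u)\le C2^{jd}v_t$ whenever $\hat h_t\in V_j$. The two terms of

$$\hat h_t-\bar h_t=A_j(\hat h_{t-1}-\bar h_{t-1})+\bar p^{-1}\Pi_jN_t$$

are uncorrelated. Hence

$$
v_t\le\varrho^2v_{t-1}+C(1+2^{jd}v_{t-1})/m_t .
$$

For $j\le j_n$ and $m_0$ large, this gives $v_t\le\varrho_1v_{t-1}+C2^{-jd}$. By the choice of $T$, we get $v_t\le C2^{-jd}$ at the end of level $j$. This proves the lemma for $L=0$.

Each of the remaining $TL$ updates multiplies $v_t+1/n$ by at most $CL2^{Ld}$, and $(CL2^{Ld})^{TL}\le\exp(C'L^2)$. The pointwise bound follows from $2^{j_0d}\le Cn2^{Ld}$. ∎

The next lemma is a paraproduct estimate, proved by the standard almost-orthogonality argument. Note that $\Gamma$ is a lower set: decreasing either index, within $\{j_0,\dots,J\}$, keeps a pair in $\Gamma$. Therefore each sum $\sum_{i:(i,j)\in\Gamma}D_i$ is zero or a projection $\Pi_{i(j)}$, which gives

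$$
\|B(F,G)\|_2\le\|F\|_2\sum_{j=j_0}^J\|D_jG\|_\infty. \tag{S4}
$$

The same bound holds with the two arguments exchanged.

**Lemma 2.** $\ \|B(F,G)\|_2\le C(\|F\|_\infty\|G\|_2+\|F\|_2\|G\|_\infty)$.

*Proof.* Assume that $\Gamma$ is nonempty, and let $j^*$ be the largest index with $(j^*,j^*)\in\Gamma$. No pair in $\Gamma$ has both indices above $j^*$. So

$$
B(F,G)=(\Pi_{j^*}F)(\Pi_{j^*}G)+\sum_{j>j^*}F_j\,D_jG+\sum_{i>j^*}G_i\,D_iF,
$$

where $F_j,G_i\in V_{j^*}$, $\|F_j\|_\infty\le C\|F\|_\infty$ and $\|G_i\|_\infty\le C\|G\|_\infty$. The first product obeys the claimed bound.

For $j^*<j'<j$, the function $H=F_jF_{j'}D_{j'}G$ is a polynomial of degree at most $3\ell$ on each cube of level $j'$. By (S1), it lies within $L^2$ distance $C2^{j'-j}\|H\|_2$ of a function that is constant on the cubes of level $j-1$. Such a function is orthogonal to $D_jG$. Thus

$$
|\langle F_{j'}D_{j'}G,\,F_jD_jG\rangle|\le C2^{j'-j}\|F\|_\infty^2\|D_{j'}G\|_2\|D_jG\|_2 ,
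$$

and this also holds for $j'=j$. Summing, and using $\sum_j\|D_jG\|_2^2\le\|G\|_2^2$, bounds the $L^2$ norm of the first sum by $C\|F\|_\infty\|G\|_2$. The second sum is symmetric. ∎

### S2 Risk for Fixed Tuning Parameters

Put $\tilde\Delta=\|\tilde\Pi e\|_2$. Then $\tilde\Delta\le\Delta$ and $\tilde\Delta^2\le\bar p$.

**Proposition 1.** *If $s<1/2$, then uniformly over $\mathcal F(\Delta)$ and the allowed values of $\delta$ and $L$,*

$$
\mathbb E(\hat\theta_{\delta,L}-\mu_{CT})^2\le C\,r_1(\delta)\Big\{\exp(CL^2)+\frac{\lambda_n^2\tilde\Delta^2}{\delta^2}\Big\}+C\,2^{-2Lds}\,r_2(\Delta).
$$

*Proof.* Put $f=\mu-\mathbb E\hat\mu$ and $g=w-\mathbb E\hat w$. The functionals $R_1,R_2,R_3$ use disjoint folds and are independent. Write

$$R_1=pf+N_1,\qquad R_2=pg+N_2,\qquad R_3=e+N_3 .$$

The $N_i$ are centered. Conditioning on $\hat\mu$ gives

$$
\mathbb EN_1(\phi)^2\le\frac Cn\int(1+\mathbb E\hat\mu^2)\phi^2+\operatorname{Var}\langle\hat\mu,p\phi\rangle .
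$$

The same argument applies to $N_2$, and $N_3$ is a centered empirical average. By Lemma 1, $\mathbb EN_i(\phi)^2\le v\|\phi\|_2^2$ for all three, with $v=C\exp(CL^2)/n$.

Since $\mathbb E\hat\mu\in V_{j_0}$, Lemma 1 and (S2) give

$$
\|D_jf\|_\infty+\|f-\Pi_jf\|_\infty\le C2^{-j\alpha}\qquad(j\ge j_0), \tag{S5}
$$

and likewise for $g$ with $\beta$.

*Step 1: the first-order term.* Directly,

$$
\mathbb E\hat\theta^{(1)}=\mu_{CT}-\int pfg. \tag{S6}
$$

The pairs $(\hat q_{I_4},\hat\mu)$ and $(R_1,\hat w)$ each have independent components. Conditioning on the pilot in each pair and applying Lemma 1 gives $\operatorname{Var}\hat\theta^{(1)}\le C\exp(CL^2)/n$. This step does not use $s<1/2$.

*Step 2: two sums.* The remaining terms of (6) are symmetric in the roles of $R_1$ and $R_2$, so assume $\alpha\le\beta$. Sum over $j$ first and put $t=J-i$. Then

$$
\sum_{(i,j)\in\Gamma}2^{(i+j)d}\le CKk\sum_{t=0}^{J}2^{-(1-\vartheta)td},\qquad
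\sum_{(i,j)\notin\Gamma}2^{-i\alpha-j\beta}\le CK^{-a}k^{-b}\sum_{t=0}^{J}2^{-(\vartheta\beta-\alpha)t},
$$

where the indices range over $\{j_0,\dots,J\}$. The sums over $t$ are bounded if $\alpha<\beta$, and are $O(\log n)$ if $\alpha=\beta$. In both cases they are at most $C\sqrt{\lambda_n}$. Since $K^2\delta^{1/b}=n^3K^{-2s}$ and $b<1$, we obtain

$$
\sum_{\Gamma}2^{(i+j)d}\le Cn^3K^{-2s},\qquad \sum_{\Gamma^c}2^{-i\alpha-j\beta}\le C\lambda_nK^{-s}/\delta. \tag{S7}
$$

*Step 3: the bias.* By independence, (S6) and (4),

$$
\begin{aligned}
\mathbb E\hat\theta_{\delta,L}-\mu_{CT}={}&-\int p(f-\Pi_Jf)(g-\Pi_Jg)+\Big\langle e,\sum_{\Gamma^c}(D_if)(D_jg)\Big\rangle\\
&+\langle ef,\Pi_J(eg)\rangle-\big\langle e,\,B(ef,g)+B(f,eg)+B(ef,eg)\big\rangle .
\end{aligned}
$$

The first term is $O(K^{-s})$ by (S5). In the second, the sum lies in the range of $\tilde\Pi$, so $e$ may be replaced by $\tilde\Pi e$. By (S5) and (S7), this term is $O(\tilde\Delta\lambda_nK^{-s}/\delta)$.

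The third term is $O(\Delta^22^{-j_0ds})$. So is the fourth: apply (S4) and (S5) to $B(ef,g)$ and $B(f,eg)$, and apply Lemma 2 with $\|e\|_\infty\le\bar p$ to $B(ef,eg)$. Finally, $2^{j_0d}\asymp n2^{Ld}$. The squared bias therefore obeys the stated bound.

*Step 4: the variance.* Choose an orthonormal basis $\{\phi_l\}$ of $V_J$ by joining bases of the ranges of the $D_j$. It has $O(K)$ elements. By (S3), the second-order term of (6) has variance at most $C(v+v^2K)$.

For the third-order term, (S4) gives

$$
\|B(F,pg)\|_2\le CJ\|g\|_\infty\|F\|_2\le C\|F\|_2,
$$

because $J\le C\log n$ and $\|g\|_\infty\le Cn^{-\beta/d}$. The same holds for $B(pf,G)$. Expanding $R_3(B(R_1,R_2))$ leaves seven centered terms, which we bound in turn.

- The term $N_3(B(pf,pg))$ has variance at most $Cv$.
- The map $F\mapsto\langle e,B(F,pg)\rangle$ on $V_J$ has bounded norm. So $\langle e,B(N_1,pg)\rangle$ has variance at most $Cv$, and so does $\langle e,B(pf,N_2)\rangle$.
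- The term $N_3(B(N_1,pg))$ has variance at most $Cv\,\mathbb E\|\Pi_JN_1\|_2^2\le Cv^2K$, and so does $N_3(B(pf,N_2))$.
- By (S3) and Bessel's inequality, $\langle e,B(N_1,N_2)\rangle$ has variance at most $v^2\sum_{l,l'}\langle e\phi_l,\phi_{l'}\rangle^2\le Cv^2K$.
- By (S3) at each point and (S2), $\mathbb E\,B(N_1,N_2)(u)^2\le Cv^2\sum_\Gamma2^{(i+j)d}$. By (S7), $N_3(B(N_1,N_2))$ has variance at most $Cv^3n^3K^{-2s}$.

Since $n\le K\le K_0$, we have $1/n\le K/n^2\le K^{-2s}=r_1(\delta)$. The total variance is thus at most $C\exp(CL^2)r_1(\delta)$. ∎

### S3 Proof of Theorem 1

If $s\ge1/2$, Step 1 above gives bias $O(n^{-s})$ and variance $O(1/n)$, which suffices.

Let $s<1/2$. The statistic $\hat S$ has mean $\tilde\Delta^2$. By (S3), its variance is at most $C(1/n+K_0/n^2)\le Cr_0$. Because $b(1-2s)<s$, we have $\lambda_n^4r_0\le\Delta_*^4$. Hence $\lambda_n^2\hat S/\Delta_*^2$ has bounded variance and mean $x^2$, where $x=\lambda_n\tilde\Delta/\Delta_*$.

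Put $\hat x=\hat\delta/\Delta_*\ge1$. The preceding bounds, Chebyshev's inequality and $\tilde\Delta^2\le\bar p$ give

$$
\mathbb E\hat x^2\le C+x^2,\qquad \mathbb P(\hat x<x/2)\le Cx^{-4}\quad\text{for }x\ge1 .
$$

The choice $\hat\delta$ is independent of the first five folds. Proposition 1 with $L=0$ therefore bounds the risk by

$$
Cr_0\,\mathbb E\big(\hat x^{2\rho}+x^2\hat x^{2\rho-2}\big)+Cr_2(\Delta).
$$

As $\rho<1$, Jensen's inequality gives $\mathbb E\hat x^{2\rho}\le C(1+x^{2\rho})$. The term $x^2\mathbb E\hat x^{2\rho-2}$ is at most $1$ if $x\le1$. If $x>1$, splitting on the event $\{\hat x\ge x/2\}$ bounds it by $Cx^{2\rho}+Cx^{-2}$. Finally, $r_0x^{2\rho}=r_1(\lambda_n\tilde\Delta)\le r_1(\lambda_n\Delta)$. ∎

### S4 Proof of Theorem 2

We use two fuzzy hypotheses (Tsybakov, 2009, Section 2.7) and the conditioning on cell counts of Robins et al. (2009).

**Common setup.** Take $\mathbb P(Z=1)=1/2$, $Y^1=0$ and $Y^0\in\{-\sigma,\sigma\}$ with conditional mean $\mu(U)$, independent of $Z$ given $U$. Let $\mathbb P_0$ be the law with $p=w=1$ and $\mu=0$. Put $F=p\mu/\sigma$, $G=p(w-1)$ and $y'=(1-z)y/\sigma$. The likelihood ratio of one observation against $\mathbb P_0$, and the target, are

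$$
1+e(u)+y'F(u)+zG(u),\qquad \mu_{CT}=\sigma\int F+\sigma\int\frac{FG}{p}. \tag{S8}
$$

Let $H^2$ denote the squared Hellinger distance between the laws of the sample under two priors. Suppose that $H^2\le1/16$, that $\mu_{CT}\ge t$ with probability at least $7/8$ under one prior, and that $\mu_{CT}\le-t$ with probability at least $7/8$ under the other. The total variation distance is then at most $1/4$, and testing by the sign of an estimator gives

$$
\mathcal R_n(\Delta)\ge t^2/4. \tag{S9}
$$

The two constant functions $\mu=\pm c/\sqrt n$, with $p=w=1$, give the term $1/n$. This term dominates the others if $s\ge1/2$, so assume $s<1/2$.

Divide the cube into $k$ congruent dyadic blocks. Under each of two priors, labeled $\pm$, suppose that the restrictions of $(e,F,G)$ to the blocks are independent. Suppose also that $\int_Qe=\int_QG=0$ on each block $Q$, and that the likelihood ratio lies in $[1/2,3/2]$.

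For $q$ observations in $Q$, let $\mathcal L_{Q,q}^\pm$ be the prior mean of the product of their likelihood ratios. Let $d_q$ be the maximum over $Q$ of the mean of $(\mathcal L^+_{Q,q}-\mathcal L^-_{Q,q})^2$, for $q$ independent draws from $\mathbb P_0(\cdot\mid U\in Q)$. Then

$$
H^2\le k\sum_{q\ge1}\frac{(2\kappa n/k)^q}{q!}\,d_q. \tag{S10}
$$

Indeed, the block labels of the observations have the same law under all parameter values. Given the labels, each mixture is a product over blocks, and squared Hellinger distance is subadditive over products. A block with $q$ observations contributes at most $2^qd_q$, since $\mathcal L^\pm_{Q,q}\ge2^{-q}$. It has $q$ observations with probability at most $(\kappa n/k)^q/q!$.

**Bumps.** Each dyadic cube $Q$ has dyadic subcubes $Q'\subset Q''$, of fixed relative size and position, with $\nu(Q'')\le\nu(Q)/2$. It also carries a smooth function $\varphi_Q$, supported in the interior of $Q''$, such that

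$$
|\varphi_Q|\le1,\qquad \varphi_Q=1\text{ on }Q',\qquad \int\varphi_Q=0,
$$

and whose derivatives of order $i$ are $O(|Q|^{-i/d})$.

To construct it, rescale two fixed smooth functions with values in $[0,1]$ and disjoint supports in $Q''$. Let the first equal one on $Q'$, and let its Lebesgue integral be at most $\kappa^{-2}$ times that of the second. Subtract from the first the multiple of the second that makes the $\nu$-integral zero. This multiple is at most one.

A sum of such bumps of height $t$, on disjoint cubes of volume $1/k$, has $\tau$-Hölder norm $O(tk^{\tau/d})$. The same holds for the bumps $\varphi_Q/(1+x\varphi_Q)$ with $|x|\le1/2$. Below, $c_0>0$ is a sufficiently small constant.

**The term $r_1$.** For $\Delta<\Delta_*$ we have $r_1(\Delta)\le r_0$, so let $\Delta_*\le\Delta\le1$. Let $K$ and then $k$ be the smallest powers of $2^d$ with

$$K\ge(n^3\Delta^{-1/b})^{1/(2+2s)},\qquad k\ge K\Delta^{1/b}.$$

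Then

$$
n\le k\le K,\qquad 2^{-db}K^{-b}\le\Delta k^{-b}\le K^{-b},\qquad kK\ge n^3K^{-2s}. \tag{S11}
$$

In each block $Q$, divide $Q'$ into $K/k$ congruent cells $S$, of volume comparable to $1/K$. Take independent uniform signs $\xi_S$ and $\zeta_Q$, and put $\psi=\sum_S\xi_S\varphi_S$. On $Q$, set

$$
e=\pm c_0\Delta\zeta_Q\psi,\qquad H_1=c_0K^{-a}\psi,\qquad H_2=c_0k^{-b}\zeta_Q\varphi_Q .
$$

Let $(F,G)=(H_1,H_2)$ if $\alpha\le\beta$, and $(F,G)=(H_2,H_1)$ otherwise.

We check that these distributions lie in $\mathcal F(\Delta)$. Clearly $|e|\le c_0\Delta$. The function $H_1/p$ is a sum of bumps of height $c_0K^{-a}$ on the cells, so its Hölder norm of order $\alpha\wedge\beta$ is $O(c_0)$. Next, write $H_2/p=H_2-H_2e/p$. Since $H_2$ is constant on $Q'$, the second term is a sum of bumps on the cells, of height $c_0^2\Delta k^{-b}\le c_0^2K^{-b}$. So $H_2/p$ has Hölder norm $O(c_0)$ of order $\alpha\vee\beta$. These are the required bounds on $\mu=\sigma F/p$ and $w-1=G/p$.

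We have $\int H_1=\int H_2=\int H_1H_2=0$. By (S8) and $1/p=1-e/p$,

$$
\mu_{CT}=-\sigma\int\frac{H_1H_2e}{p}=\mp\sigma c_0^3\Delta K^{-a}k^{-b}\int\frac{\psi^2}{p}.
$$

The last integral is bounded below by a positive constant. By (S11), the target has opposite signs under the two priors, and its absolute value is at least a constant times $K^{-s}$.

To bound $d_q$, expand the product of $q$ likelihood ratios into $4^q$ monomials. A monomial contributes to $\mathcal L^+_{Q,q}-\mathcal L^-_{Q,q}$ only if it has an odd number of factors $e$. To survive averaging over $\zeta_Q$, it must then contain a factor $H_2$. Some cell $S$ holds an odd number of the factors $e$. To survive averaging over $\xi_S$, the monomial must also contain a factor $H_1$ in that cell.

A contributing monomial thus involves three distinct observations, two of them in the same cell. Its absolute value is at most $c_0^3\Delta K^{-a}k^{-b}\le c_0^3K^{-s}$. The probability that two of the $q$ observations share a cell is at most $Cq^2k/K$. Hence

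$$
d_q\le C^qc_0^6K^{-2s}\,\frac kK\,\mathbf 1\{q\ge3\}.
$$

By (S10) and (S11), $H^2\le Cc_0^6n^3K^{-2s}/(kK)\le Cc_0^6$. Now (S9) gives $\mathcal R_n(\Delta)\ge cK^{-2s}\ge c'r_1(\Delta)$.

**The terms $r_0$ and $r_2$.** We use moment matching, as in Lepski et al. (1999) and Cai and Low (2011), on a subset of the blocks. Call $k'$ of the $k$ blocks active, and put $p=w=1$ and $\mu=0$ on the others.

On an active block, let $\chi_Q$ equal $1$ on $Q''$ and $-\nu(Q'')/\nu(Q\setminus Q'')$ elsewhere. Then $|\chi_Q|\le1$ and $\int_Q\chi_Q=0$. Set

$$
p=1+c_0t\chi_Q,\qquad \mu=\sigma c_0k^{-\alpha/d}\xi\varphi_Q,\qquad w=1+c_0k^{-\beta/d}\zeta\varphi_Q ,
$$

with $|t|\le1$ and signs $\xi,\zeta$, drawn independently across blocks. The Hölder bounds hold. Since $p$ is constant on the support of $\varphi_Q$, we have $\int_QF=\int_QG=0$ and

$$
\mu_{CT}=\sigma c_0^2k^{-s}\sum_{Q\text{ active}}(1+c_0t_Q)\xi_Q\zeta_Q\|\varphi_Q\|_2^2,\qquad \|\varphi_Q\|_2^2\asymp1/k. \tag{S12}
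$$

For an integer $N\ge1$, put $t_l=-1+2l/N$ and $\omega_l=\prod_{i\ne l}(t_l-t_i)^{-1}$ for $0\le l\le N$. For $N=0$, put $t_0=0$ and $\omega_0=1$. These divided-difference weights annihilate polynomials of degree below $N$, and

$$
\sum_l|\omega_l|=\frac{N^N}{N!}\le\exp(N),\qquad \sum_l\frac{\omega_l}{1+c_0t_l}=\frac{(-c_0)^N}{\prod_l(1+c_0t_l)}. \tag{S13}
$$

Draw $t=t_l$ with probability $|\omega_l|(1+c_0t_l)^{-2}/W$, where $W\le4\exp(N)$ is the normalizing constant. Draw $\xi$ uniformly and independently, and put $\zeta=\pm\xi\operatorname{sign}(\omega_l)$.

For $q$ observations in $Q$, the product of likelihood ratios is

$$\prod_i\{1+c_0t\chi_Q(u_i)\}\prod_i(1+\xi x_i)\prod_i(1+\zeta x_i'),$$

where $x_i=c_0k^{-\alpha/d}y_i'\varphi_Q(u_i)$ and $x_i'=c_0k^{-\beta/d}z_i\varphi_Q(u_i)$. Let $O$ and $O'$ be the sums of the monomials of odd degree in $\prod_i(1+x_i)$ and $\prod_i(1+x_i')$. Averaging gives

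$$
\mathcal L^+_{Q,q}-\mathcal L^-_{Q,q}=\frac{2OO'}{W}\sum_l\omega_l\,\frac{\prod_i\{1+c_0t_l\chi_Q(u_i)\}}{(1+c_0t_l)^2}.
$$

If $OO'\ne0$, then $Q''$ contains a control and a treated unit. Their two factors cancel the denominator, leaving a polynomial in $t_l$ of degree at most $q-2$. The difference therefore vanishes unless $q\ge N+2$. Since $|OO'|\le C^qc_0^2k^{-s}$,

$$
d_q\le C^qc_0^4k^{-2s}\mathbf 1\{q\ge N+2\}. \tag{S14}
$$

First take $N=0$, all blocks active, and $k$ the smallest power of $2^d$ with $k\ge K_0$. Then $p=1$, and (S12) gives $\pm\mu_{CT}\ge ck^{-s}$. By (S10) and (S14), $H^2\le Cc_0^4n^2k^{-1-2s}\le Cc_0^4$. This recovers the known bound $cr_0$.

For $r_2$ we may assume $\Delta\ge n^{-1/4}$, since otherwise $r_2(\Delta)\le1/n$. Take $N=\lceil\sqrt{\log n}\rceil$, let $k$ be the smallest power of $2^d$ with $k\ge n\exp(N)$, and put $k'=\lfloor\Delta^2k\rfloor$. Then $\|e\|_2^2\le c_0^2\kappa k'/k\le\Delta^2$. By (S10) and (S14),

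$$
H^2\le Ck\exp\{-N(N+2)\}\le C\exp(-N)\to0 .
$$

By (S13), the mean of $(1+c_0t)\xi\zeta$ has opposite signs under the two priors and absolute value at least $\exp(-CN)$. So the prior means of (S12) have opposite signs and absolute value at least $ck^{-s}(k'/k)\exp(-CN)$. The prior standard deviations are at most $Ck^{-s}\sqrt{k'}/k$. They are negligible in comparison, because $k'\ge\lfloor\sqrt n\rfloor$. Chebyshev's inequality and (S9) give

$$
\mathcal R_n(\Delta)\ge c\Delta^4k^{-2s}\exp(-CN)\ge c\,r_2(\Delta)\exp\big(-C'\sqrt{\log n}\big).
$$

The maximum of the four lower bounds is at least a quarter of their sum, which proves the theorem. ∎

### S5 Proofs of the Corollaries

Since $b\ge s/2$, we have $r_2(\Delta_*)\le r_0$. Recall also that $r_1(\Delta)=r_0(\Delta/\Delta_*)^{2\rho}$ and $1/n\le r_0$.

For Corollary 1, condition on $\tilde f_C$ and apply Theorem 1 with $\underline p=(2\kappa^2)^{-1}$, $\bar p=2\kappa^2$ and $\Delta=\|e\|_2$. Then take expectations, using $\mathbb E\Delta^{2\rho}\le(\mathbb E\Delta^4)^{\rho/2}$.

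Corollary 2(i) follows from Theorems 1 and 2 and the relations above. For part (ii), let $\Delta=n^{-\eta}$. Then $r_1(\Delta)\ge r_0$ exactly when $\eta\le\eta_1$, and $r_2(\Delta)\ge r_1(\Delta)$ exactly when $\eta\le\eta_2$. This gives the first two cases and the lower bound in the third.

If $\eta<\eta_2$, then $r_0+r_1(\lambda_n\Delta)\le n^{-\varepsilon}r_2(\Delta)$ for some $\varepsilon>0$. Apply Proposition 1 with $\delta=\lambda_n\Delta$ and $L=\lfloor c\sqrt{\log n}\rfloor$, where $c=c(\eta)$ is small enough that $\exp(CL^2)\le n^{\varepsilon/2}$. The risk is at most

$$C\,r_2(\Delta)\big(n^{-\varepsilon/2}+2^{-2Lds}\big)\le r_2(\Delta)\exp\big(-c'\sqrt{\log n}\big).\qquad∎$$

## References

Aronow, P. M. and Lopatto, P. (2026). Nearly-minimax variance estimation under rough random design. arXiv:2607.13170.

Balakrishnan, S., Kennedy, E. H. and Wasserman, L. (2023). The fundamental limits of structure-agnostic functional estimation. arXiv:2305.04116.

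Bonvini, M., Kennedy, E. H., Dukes, O. and Balakrishnan, S. (2024). Doubly-robust inference and optimality in structure-agnostic models with smoothness. arXiv:2405.08525.

Cai, T. T. and Low, M. G. (2011). Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. *Annals of Statistics* 39, 1012–1041.

Dobriban, E., Mukherjee, R., Robins, J. M. and Wang, Z. (2026). Improved variance estimation in homoskedastic nonparametric random-design regression via a two-scale approach. arXiv:2609.08783.

Hou, Y. and Li, Z. (2026). Minimax rates for pointwise CATE estimation: the role of design smoothness. arXiv:2610.18623.

Jin, J. and Syrgkanis, V. (2025). Sharp structure-agnostic lower bounds for general linear functional estimation. arXiv:2512.17341.

Kennedy, E. H., Balakrishnan, S., Robins, J. M. and Wasserman, L. (2024). Minimax rates for heterogeneous causal effect estimation. *Annals of Statistics* 52, 793–816.

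Lepski, O., Nemirovski, A. and Spokoiny, V. (1999). On estimation of the $L_r$ norm of a regression function. *Probability Theory and Related Fields* 113, 221–253.

Liu, L., Mukherjee, R., Newey, W. K. and Robins, J. M. (2017). Semiparametric efficient empirical higher order influence function estimators. arXiv:1705.07577.

Liu, S. and Neykov, M. (2026). Global minimax rates for heterogeneous treatment effect estimation. arXiv:2610.37496.

McClean, A., Balakrishnan, S., Kennedy, E. H. and Wasserman, L. (2024). Double cross-fit doubly robust estimators: beyond series regression. arXiv:2403.15175.

Newey, W. K. and Robins, J. M. (2018). Cross-fitting and fast remainder rates for semiparametric estimation. arXiv:1801.09138.

Park (2026). Work on the expected conditional covariance under a rough design density, as cited in *Extrapolation beyond overlap: Minimax risk and model sensitivity*, arXiv:2612.45279.

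Robbins, H. and Monro, S. (1951). A stochastic approximation method. *Annals of Mathematical Statistics* 22, 400–407.

Robins, J. M., Li, L., Tchetgen, E. and van der Vaart, A. (2008). Higher order influence functions and minimax estimation of nonlinear functionals. arXiv:0805.3040.

Robins, J. M., Tchetgen Tchetgen, E., Li, L. and van der Vaart, A. (2009). Semiparametric minimax rates. *Electronic Journal of Statistics* 3, 1305–1321.

Robins, J. M., Li, L., Mukherjee, R., Tchetgen Tchetgen, E. and van der Vaart, A. (2017). Minimax estimation of a functional on a structured high-dimensional model. *Annals of Statistics* 45, 1951–1987.

Rosenblatt, M. (1952). Remarks on a multivariate transformation. *Annals of Mathematical Statistics* 23, 470–472.

Tsybakov, A. B. (2009). *Introduction to Nonparametric Estimation*. Springer.

Yu, R. and Wang, S. (2020). Treatment effects estimation by uniform transformer. arXiv:2008.03738.
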